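\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Signature regression from noisy samples: identifiability and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the signature linear model of order at most $m\ge2$ when each of the $n$ functional covariates is measured, with noise, at $p$ independent uniform times. The responses and coefficients are bounded, and the paths are bounded and Lipschitz, with at least two coordinates besides time. We show that the regression function is identifiable if and only if $p\ge2m$, and the truncation order if and only if $p\ge2m-1$. For $p\ge 2m$ and Gaussian noise, the minimax squared error for the regression function is of order
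\[
(np^4)^{-1/5}+(np^2)^{-2/7}+(np)^{-2/5}+n^{-1}.
\]
Our bounds match up to constants when $m\le3$ or when $p$ exceeds a power of $\log n$, and up to a power of $\log n$ otherwise. In particular, the rate $n^{-1/2}$ proved by Fermanian for complete paths is attainable exactly when $p\gtrsim n^{3/8}$. For $m\ge3$, the same expression gives the smallest gap in risk at which the truncation order can be selected.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A common task in functional data analysis is to explain a real response $Y$ by a curve $X:[0,1]\to\R^d$. In the signature linear model, which originates in \cite{levin}, the regression function is a linear combination of the iterated integrals of $X$ up to some order $m^*$. Fermanian \cite{fermanian} gave a consistent estimator of $m^*$ and proved that the regression function can be estimated from $n$ observations with squared error $O(n^{-1/2})$. Both guarantees assume that the paths are known completely. The algorithm of \cite{fermanian}, however, receives finitely many values of each path and interpolates them linearly. This leaves open how many measurements are needed for the guarantees to be attainable by any method.

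For linear problems, this is the familiar question of sparse and dense designs \cite{yao,cai}. Yan and Yao \cite{yan} recently obtained the minimax rate of functional linear regression across such designs. The signature raises a different difficulty, since it contains products of derivatives at nearby times. For example, if a constant planar path is measured at $p\ge3$ times with $\mathcal N(0,\tau^2I_2)$ errors, then the signed area of the interpolating polygon has variance $p\tau^4/2$. Interpolation thus gets worse as measurements are added.

The closest earlier work is that of Bleistein et al.\ \cite{bleistein}. They prove an oracle inequality for a Lasso fitted to the signatures of interpolated noisy data, with error terms that depend on the mesh and on the noise. Recent analyses of signature regression \cite{horvath,bayer} address other questions, namely truncation bias and kernel ridge regression. The estimation of expected signatures from discrete data is studied in \cite{lucchese,huber}, and Huber \cite{huber} obtains minimax rates for Gaussian paths on a regular mesh. We know of no published minimax lower bound for signature regression that accounts for the sampling of the paths.

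In this article, we determine how far the results of \cite{fermanian} extend to bounded Lipschitz paths that are measured with noise at $p$ uniform random times. We assume that the paths have at least two coordinates besides time. We first show that two models of orders $m_1$ and $m_2$ can be confused if and only if $p<m_1+m_2$. We then find the minimax rate for models of order at most $m\ge2$ under Gaussian noise. It has four regimes, separated by $p=n^{3/8}$, $n^{2/3}$ and $n^{3/2}$, and its exponents depend on neither $m$ nor $d$. For fixed $p\ge2m$, the best possible exponent of $n$ is $1/5$. A logarithmic gap between our bounds remains when $m\ge4$ and $p$ is below a power of $\log n$.

The paper is organized as follows. Section \ref{sec:framework} recalls the signature and describes the measurements. Section \ref{sec:model} defines the model and the estimators, and Section \ref{sec:bounds} states the results. Section \ref{sec:conclusion} lists some open questions. All proofs are in Section \ref{sec:proofs}.

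\section{Mathematical framework}\label{sec:framework}

\subsection{The signature of a path}

Fix $d\ge3$ and $K_X>0$. Let $\mathcal X$ be the set of paths $X_t=(\bar X_t,t)\in\R^{d-1}\times\R$, $t\in[0,1]$, such that
\[
\|\bar X_t\|\le K_X,\qquad \|\bar X_t-\bar X_s\|\le K_X|t-s|.
\]
As in \cite{fermanian}, one of the $d$ coordinates is time, and $\|\cdot\|$ is the Euclidean norm. For a multi-index $I=(i_1,\dots,i_k)\in\{1,\dots,d\}^k$, the signature coefficient of order $|I|=k$ is
\[
S^I(X)=\int_{\Sigma_k}\dot X^{i_1}_{t_1}\cdots\dot X^{i_k}_{t_k}\,dt,\qquad \Sigma_k=\{0<t_1<\dots<t_k<1\},
\]
and $S^\emptyset=1$. The vector $S^m(X)$ of all coefficients of order at most $m$ has dimension $s_d(m)=\sum_{k\le m}d^k$, and is bounded on $\mathcal X$.

We use two classical identities \cite{lyons}. By the shuffle identity, a product $S^IS^J$ is a fixed linear combination of coefficients of order $|I|+|J|$. By Chen's identity, the signature of a concatenation is the tensor product of the signatures of the pieces. We write
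\[
\cA(X)=\tfrac12\big(S^{(1,2)}(X)-S^{(2,1)}(X)\big)
\]
for the signed area of the first two coordinates.

\subsection{Noisy measurements}

Let $(X,Y)$ be a random pair in $\mathcal X\times\R$. We observe $n$ independent copies of
\begin{equation}\label{eq:obs}
O=\big(Y,(T_1,W_1),\dots,(T_p,W_p)\big),\qquad W_l=X_{T_l}+(\xi_l,0).
\end{equation}
The times $T_l$ are i.i.d.\ uniform on $[0,1]$. The errors $\xi_l\in\R^{d-1}$ are i.i.d.\ and centered, and their coordinates have variance at most $\tau^2$. The times, the errors and $(X,Y)$ are mutually independent. We say that the noise is \emph{Gaussian} if $\xi_l\sim\mathcal N(0,\tau^2I_{d-1})$ with $\tau>0$.

The Lipschitz condition replaces the bound on the length used in \cite{fermanian}. Some control of the speed is necessary here. Otherwise, a loop of fixed area could be traversed so quickly that all $np$ times miss it with probability close to one.

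\section{The signature linear model with sampled paths}\label{sec:model}

\subsection{Presentation of the model}

Fix $\alpha,K_Y>0$. Let $B_j$ be the centered ball of radius $\alpha$ in $\R^{s_d(j)}$, regarded as a subset of $B_{j+1}$ by padding with zeros. The order $m^*$ of a law $P$ of $(X,Y)$ is the smallest $j$ such that $\esp[Y|X]$ is almost surely a linear form on $S^j(X)$. Following \cite{fermanian}, we let $\cP_m$ be the set of laws such that $|Y|\le K_Y$, $m^*\le m$, and
\[
\esp[Y|X]=f_P(X)=\langle\beta^*,S^{m^*}(X)\rangle\quad\text{for some }\beta^*\in B_{m^*}.
\]
The loss is that of \cite[Corollary 1]{fermanian}, and the minimax risk is
\[
\mathfrak R_m(n,p)=\inf_{\widehat f}\sup_{P\in\cP_m}\esp\int(\widehat f-f_P)^2\,dP_X .
\]
Here $P_X$ is the law of $X$, and the infimum is over all estimators based on the $n$ copies of \eqref{eq:obs}. The difficulty of selecting the order is measured by the gap
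\[
\Delta(P)=\min_{\beta\in B_{m^*-1}}\esp\big(\langle\beta,S^{m^*-1}(X)\rangle-f_P(X)\big)^2,
\]
with $\Delta(P)=\infty$ when $m^*=0$. This is the quantity $L(m^*-1)-L(m^*)$ of \cite{fermanian}.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,m,\alpha,K_X,K_Y,\tau$, and may change from line to line.

\subsection{Estimating the signature}

We leave the data unsmoothed and smooth the indicator of the simplex. Fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set $\varphi_0=\theta$ and $\varphi_j(x)=\theta(2^jx)-\theta(2^{j-1}x)$ for $j\ge1$, so that $\sum_j\varphi_j=\ind_{(0,\infty)}$. For $1\le k\le m$ and $a=(a_0,\dots,a_k)\in\N^{k+1}$, let
\[
G_a(t_1,\dots,t_k)=\prod_{i=0}^k\varphi_{a_i}(t_{i+1}-t_i),\qquad t_0=0,\quad t_{k+1}=1.
\]
These functions are smooth and compactly supported in $\Sigma_k$, and their sum is $\ind_{\Sigma_k}$. Write $|a|=\sum_ia_i$. For $N\in\N$, let $G^N$ be the sum of the $G_a$ over the indices satisfying
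\begin{equation}\label{eq:cross}
|a|+\max_ia_i\le2N\qquad\text{and}\qquad |a|\le L_N=N+(m-1)\log_2(N+1).
\end{equation}
This is a variant of hyperbolic cross truncation \cite{dung}. Integration by parts defines a smoothed coefficient
\[
S^I_N(X)=\int G^N(t)\prod_{j=1}^k\dot X^{i_j}_{t_j}\,dt=(-1)^k\int\partial_1\cdots\partial_kG^N(t)\prod_{j=1}^kX^{i_j}_{t_j}\,dt .
\]
From $r\ge k$ measurements of one path, we estimate it by the U-statistic
\begin{equation}\label{eq:ustat}
\widetilde S^I=(-1)^k\frac{(r-k)!}{r!}\sum_{l_1,\dots,l_k\ \mathrm{distinct}}\partial_1\cdots\partial_kG^N(T_{l_1},\dots,T_{l_k})\prod_{j=1}^kW^{i_j}_{l_j},
\end{equation}
and we set $S_N^\emptyset=\widetilde S^\emptyset=1$. Summing over distinct indices removes the bias due to the noise, as in the estimation of quadratic functionals \cite{bickel}. No knowledge of the noise law is needed.

\subsection{Estimating the regression function and the truncation order}

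Let $p\ge2m$. Split the measurements of the $i$th path into two disjoint groups of size $\lfloor p/2\rfloor$, and let $U_i$ and $V_i$ be the two resulting vectors $(\widetilde S^I)_{|I|\le m}$. We use the criterion
\[
\widehat R(\beta)=\frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,U_i\rangle\big)\big(Y_i-\langle\beta,V_i\rangle\big),\qquad \widehat L(j)=\min_{\beta\in B_j}\widehat R(\beta).
\]
Like other corrected least squares criteria \cite{loh}, it need not be convex. Let $\widehat\beta$ minimize $\widehat R$ over $B_m$, and let $\widehat f=\langle\widehat\beta,S^m(\cdot)\rangle$. For $\lambda>0$, we estimate the order by
\[
\widehat m_\lambda=\min\big\{j\le m:\widehat L(j)\le\widehat L(m)+\lambda\big\}.
\]
To choose $N$, define
\begin{align*}
\rho(n,p)&=(np^4)^{-1/5}+(np^2)^{-2/7}+(np)^{-2/5}+n^{-1},\\
\bar\rho(n,p)&=\ell^{2/5}(np^4)^{-1/5}+(np^2)^{-2/7}+(np)^{-2/5}+n^{-1},\qquad
\ell=1+\ind_{\{m\ge4\}}\frac{(\log en)^{4(m-1)}}{p^2}.
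\end{align*}
We take for $N$ the largest integer such that $4^{-N}\ge\min(\bar\rho,1)$. Note that $\bar\rho\le2\rho$ when $m\le3$ or $p\ge(\log en)^{2(m-1)}$. In all cases, $\bar\rho\le2(\log en)^{8(m-1)/5}\rho$.

\section{Performance bounds}\label{sec:bounds}

The first result holds for every fixed noise law allowed in \eqref{eq:obs}, including the absence of noise.

\begin{theorem}\label{th:ident}
Let $d\ge3$, $p\ge1$ and $0\le m_1\le m_2\le m$.
\begin{itemize}
\item[(i)] Suppose that $p\ge m_1+m_2$. If $P_1,P_2\in\cP_m$ have orders $m_1,m_2$ and induce the same law of $O$, then $m_1=m_2$, and $f_{P_1}=f_{P_2}$ almost surely under both laws.
\item[(ii)] Suppose that $p<m_1+m_2$. There exist $P_1,P_2\in\cP_m$ of orders $m_1,m_2$ that induce the same law of $O$, have equivalent path laws, and satisfy $f_{P_1}\ne f_{P_2}$ almost surely.
\end{itemize}
\end{theorem}

Over $\cP_m$, the regression function is therefore identifiable if and only if $p\ge2m$, and the order if and only if $p\ge2m-1$. In particular, \cite[Theorem 1]{fermanian}, which needs no a priori bound on $m^*$, has no counterpart for any fixed $p$. Our main result is the following.

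\begin{theorem}\label{th:main}
Let $d\ge3$, $m\ge2$ and $n,p\ge1$.
\begin{itemize}
\item[(i)] If $p\ge2m$, then, for every noise law allowed in \eqref{eq:obs} and every $P\in\cP_m$,
\[
\esp\int(\widehat f-f_P)^2\,dP_X\le C\bar\rho(n,p).
\]
\item[(ii)] If the noise is Gaussian, then $\mathfrak R_m(n,p)\ge c\rho(n,p)$. If $p<2m$, then $\mathfrak R_m(n,p)\ge c$ for every noise law.
\end{itemize}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Order of $\mathfrak R_m(n,p)$ under Gaussian noise, for $d\ge3$, $m\ge2$ and $p\ge2m$. In the first row, the bounds differ by a power of $\log n$ when $m\ge4$ and $p<(\log en)^{2(m-1)}$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Measurements per path & Minimax risk & Obstruction\\
\midrule
$p\le n^{3/8}$ & $(np^4)^{-1/5}$ & correlation between two areas\\
$n^{3/8}\le p\le n^{2/3}$ & $(np^2)^{-2/7}$ & correlation between $Y$ and an area\\
$n^{2/3}\le p\le n^{3/2}$ & $(np)^{-2/5}$ & correlation between $Y$ and an endpoint\\
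$p\ge n^{3/2}$ & $n^{-1}$ & randomness of the response\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:rates} lists the four regimes. The theorem has the following consequences, for Gaussian noise and $p\geq 2m$.
\begin{itemize}
\item The rate $n^{-1/2}$ of \cite[Corollary 1]{fermanian} is attainable if and only if $p\gtrsim n^{3/8}$. It can be improved by an unbounded factor if and only if $p/n^{3/8}\to\infty$.
\item The parametric rate $n^{-1}$ is attainable if and only if $p\gtrsim n^{3/2}$. It thus requires many more measurements per path than there are paths.
\item The lower bound is proved for a known noise law, whereas $\widehat f$ does not use that law. Knowing it does not change the exponents.
\item The first two terms of the lower bound come from paths with fixed endpoints. They would remain if $X_0$ and $X_1$ were known exactly.
\end{itemize}

The same quantity governs the selection of the order.

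\begin{theorem}\label{th:order}
Let $d\ge3$, $m\ge2$ and $p\ge2m$.
\begin{itemize}
\item[(i)] For every noise law allowed in \eqref{eq:obs}, every $\lambda>0$ and every $P\in\cP_m$ with $\Delta(P)\ge16\lambda$, we have $\prob(\widehat m_\lambda\ne m^*)\le C\bar\rho(n,p)/\lambda$.
\item[(ii)] Suppose that $m\ge3$ and that the noise is Gaussian. For every estimator $\widehat m$, there exists $P\in\cP_m$ with $\Delta(P)\ge c\rho(n,p)$ and $\prob(\widehat m\ne m^*)\ge1/4$.
\end{itemize}
\end{theorem}

In particular, the choice $\lambda=\bar\rho^{1/2}$ gives an estimator that is consistent at every $P\in\cP_m$, even if $p=2m$.

\section{Conclusion and perspectives}\label{sec:conclusion}

For bounded Lipschitz vector-valued paths measured with noise at uniform times, we have found the number of measurements that identifies the signature linear model, and the exponents of its minimax risk. Several questions remain. We have not determined the logarithmic factor for $m\ge4$ and very small $p$. Our lower bounds use two coordinates besides time, so they do not cover scalar curves. Finally, like \cite{fermanian}, we make no assumption on the covariance matrix of the signature. Faster rates may hold under such an assumption, or for smoother paths.

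\section{Proofs}\label{sec:proofs}

\begin{flushleft}\textbf{Proof of Theorems \ref{th:main}(i) and \ref{th:order}(i)}\end{flushleft}

We write $h=2^{-N}$ and, for $E\subset\{1,\dots,k\}$, $\partial_E=\prod_{j\in E}\partial_j$. The first two lemmas hold for every $N\in\N$.

\begin{lemma}\label{lem:kernel}
For $1\le k\le m$, we have $\|\ind_{\Sigma_k}-G^N\|_{L^1}\le Ch$ and
\[
\|\partial_EG^N\|_{L^2}^2\le
\begin{cases}
Ch^{-1},&|E|=1,\\
Ch^{-3},&|E|\in\{2,3\},\\
C(N+1)^{4(m-1)}h^{-3},&|E|\ge4.
\end{cases}
\]
\end{lemma}

\begin{proof}
On the support of $G_a$, the $i$th gap $t_{i+1}-t_i$ lies in $[2^{-a_i-1},2^{-a_i+1}]$. The gaps sum to one, so $G_a$ vanishes identically unless $\min_ia_i\le1+\log_2(k+1)$. We consider only such indices. At most $C(L+1)^{k-1}$ of them satisfy $|a|=L$. Using as coordinates all the gaps except one with minimal $a_i$, we see that the support of $G_a$ has volume at most $C2^{-|a|}$.

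For each $a$, distinguish one maximal coordinate and call its value $M$. Let $a'\in\N^k$ be the vector of the other coordinates, and let $R=|a'|$. The first condition in \eqref{eq:cross} reads $M\le N-R/2$. The indices that violate it contribute to the $L^1$ error at most
\[
C\sum_{a'}2^{-R}\sum_{M>N-R/2}2^{-M}\le Ch\sum_{a'}2^{-R/2}\le Ch .
\]
Those that violate the second condition contribute at most
\[
C\sum_{L>L_N}(L+1)^{m-1}2^{-L}\le C(N+1)^{m-1}2^{-L_N}=Ch.
\]

We turn to the derivatives. Only two factors of $G_a$ depend on $t_j$, so
\[
|\partial_EG_a|\le C2^{\mu(a)},\qquad \mu(a)=\sum_{j\in E}\max(a_{j-1},a_j).
\]
Each point lies in at most $3^{k+1}$ supports. Hence $\|\partial_EG^N\|_{L^2}^2\le C\sum_a2^{2\mu(a)-|a|}$, where the sum is over the indices satisfying \eqref{eq:cross}. Each coordinate of $a$ occurs at most twice in $\mu(a)$. This gives three cases.
\begin{itemize}
\item If $|E|=1$, then $\mu(a)\le M$. The sum is at most $C\sum_{a'}\sum_{M\le N}2^{M-R}\le Ch^{-1}$.
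\item If $|E|\in\{2,3\}$, then $\mu(a)\le2M+R$. The sum is at most
\[
C\sum_{a'}\sum_{M\le N-R/2}2^{3M+R}\le Ch^{-3}\sum_{a'}2^{-R/2}\le Ch^{-3}.
\]
\item In all cases, $\mu(a)\le2|a|$. The sum is therefore at most $C\sum_{L\le L_N}(L+1)^{m-1}2^{3L}\le C(N+1)^{4(m-1)}h^{-3}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:ustat}
Let $|I|\le m$ and $r\ge|I|$. Then $\esp[\widetilde S^I|X,Y]=S_N^I(X)$ and $|S^I_N(X)-S^I(X)|\le Ch$. If $p\ge2m$ and $r=\lfloor p/2\rfloor$, then $\mathrm{Var}(\widetilde S^I|X,Y)\le Cv$, where
\[
v=\frac1{ph}+\frac1{p^2h^3}+\ind_{\{m\ge4\}}\frac{(N+1)^{4(m-1)}}{p^4h^3}.
\]
\end{lemma}

\begin{proof}
We condition on $(X,Y)$, so that the pairs $(T_l,W_l)$ are i.i.d. The formula for the mean follows because each summand of \eqref{eq:ustat} involves distinct measurements. The bias bound follows from Lemma \ref{lem:kernel} and the boundedness of $\dot X$.

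For the variance, we use Hoeffding's computation \cite{hoeffding}. Consider the summand with $l_j=j$. After integrating by parts in the variables outside $E$, its conditional expectation given $(T_j,W_j)_{j\in E}$ is, up to sign,
\[
\prod_{j\in E}W^{i_j}_j\int\partial_EG^N(T_E,t_{E^c})\prod_{j\notin E}\dot X^{i_j}_{t_j}\,dt_{E^c}.
\]
Given the times, the $W_j$ are independent with bounded second moments. By the Cauchy--Schwarz inequality, this variable thus has second moment at most $C\|\partial_EG^N\|^2_{L^2}$.

Two summands with no index in common are independent. If they share exactly $u\ge1$ indices, their covariance is at most $C\max_{|E|=u}\|\partial_EG^N\|^2_{L^2}$. Such pairs form a proportion at most $Cr^{-u}$ of all pairs. Summing over $1\le u\le|I|$ and applying Lemma \ref{lem:kernel} gives the result.
\end{proof}

We now take $N$ as in Section \ref{sec:model}, regard $\beta^*$ as an element of $B_m$, and put $\mathcal E(\beta)=\esp\langle\beta-\beta^*,S^m(X)\rangle^2$.

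\begin{proposition}\label{prop:basic}
Let $p\ge2m$ and $P\in\cP_m$. There is a random variable $Z\ge0$ such that $\esp Z\le C\bar\rho$ and
\[
\widehat R(\beta)-\widehat R(\beta^*)\ge\tfrac18\mathcal E(\beta)-Z\qquad\text{for all }\beta\in B_m.
\]
\end{proposition}

\begin{proof}
Let $\Phi_i=(S^I_N(X_i))_{|I|\le m}$, which is a bounded vector, and let $R_n(\beta)=n^{-1}\sum_i(Y_i-\langle\beta,\Phi_i\rangle)^2$. Put $\zeta_i=U_i-\Phi_i$ and $\zeta_i'=V_i-\Phi_i$. Given $(X_i,Y_i)$, these two vectors are independent and centered, with second moments at most $Cv$. We have
\[
\widehat R(\beta)-R_n(\beta)=\frac1n\sum_i\Big(\langle\beta,\zeta_i\rangle\langle\beta,\zeta_i'\rangle-(Y_i-\langle\beta,\Phi_i\rangle)\langle\beta,\zeta_i+\zeta_i'\rangle\Big).
\]
This is a polynomial of degree two in $\beta$. Its coefficients are averages of $n$ i.i.d.\ centered variables of variance at most $C(v+v^2)$. Therefore
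\begin{equation}\label{eq:Z0}
Z_0=\sup_{B_m}|\widehat R-R_n|\qquad\text{satisfies}\qquad\esp Z_0\le Cn^{-1/2}(\sqrt v+v).
\end{equation}

Next, let $\psi_i=\langle\beta-\beta^*,\Phi_i\rangle$ and $e_i=Y_i-\langle\beta^*,\Phi_i\rangle$, viewed as vectors $\psi,e\in\R^n$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\Phi_i$. Its rank is at most $s_d(m)$, and $\Pi\psi=\psi$. Hence
\begin{equation}\label{eq:ls}
R_n(\beta)-R_n(\beta^*)=\frac{\|\psi\|^2-2\langle\Pi e,\psi\rangle}n\ge\frac{\|\psi\|^2}{2n}-\frac{2\|\Pi e\|^2}n .
\end{equation}
Given the paths, the $e_i$ are independent, with means bounded by $Ch$ and variances bounded by $K_Y^2$. It follows that $\esp\|\Pi e\|^2\le C(1+nh^2)$.

To compare empirical and population norms, we use the offset argument of \cite{liang}. Let
\[
Z_1=\sup_{\beta\in B_m}\Big(\esp\psi_1^2-\frac2n\|\psi\|^2\Big)\ge0.
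\]
Let $\psi'$ be computed from an independent sample, and let $\epsilon_i$ be independent Rademacher signs. Jensen's inequality and symmetrization give
\[
n\,\esp Z_1\le\esp\sup_\beta\sum_i\Big(\tfrac32\epsilon_i(\psi_i'^2-\psi_i^2)-\tfrac12(\psi_i'^2+\psi_i^2)\Big)\le\esp\sup_\beta\sum_i(3\epsilon_i\psi_i^2-\psi_i^2).
\]
We apply the contraction principle in the following form \cite{meir}: if $|g_i(\beta)-g_i(\gamma)|\le|\tilde g_i(\beta)-\tilde g_i(\gamma)|$ for all $i,\beta,\gamma$, then $\esp\sup(F+\sum_i\epsilon_ig_i)\le\esp\sup(F+\sum_i\epsilon_i\tilde g_i)$ for every deterministic function $F$. We use it conditionally on the paths. Since $|\psi_i|\le K$ for a constant $K$, it yields
\[
n\,\esp Z_1\le\esp\sup_\beta\big(6K\langle\epsilon,\psi\rangle-\|\psi\|^2\big)\le9K^2\esp\|\Pi\epsilon\|^2\le9K^2s_d(m).
\]
Moreover, $\esp\psi_1^2\ge\mathcal E(\beta)/2-Ch^2$ by Lemma \ref{lem:ustat}. Together with \eqref{eq:Z0} and \eqref{eq:ls}, this proves the required inequality with $Z=2Z_0+Z_1/4+2\|\Pi e\|^2/n+Ch^2$, and
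\[
\esp Z\le C\big(h^2+n^{-1}+n^{-1/2}(\sqrt v+v)\big).
\]

It remains to bound this expression. If $\bar\rho>1$, then $N=0$ and the bound is a constant. Otherwise, $\bar\rho\le h^2<4\bar\rho$ and $N+1\le C\log(en)$. The square root of the last term of $v$ is at most $Cp^{-2}h^{-3}$, because $(N+1)^{4(m-1)}\le Ch^{-3}$. Consequently,
\[
n^{-1/2}(\sqrt v+v)\le Cn^{-1/2}\big((ph)^{-1/2}+p^{-1}h^{-3/2}+\ell p^{-2}h^{-3}\big).
\]
The inequality $h^2\ge\bar\rho$ gives $h^5\ge1/(np)$, $h^7\ge1/(np^2)$ and $h^{10}\ge\ell^2/(np^4)$. Each of the three terms is therefore at most $Ch^2$.
\end{proof}

Since $\widehat R(\widehat\beta)\le\widehat R(\beta^*)$, Proposition \ref{prop:basic} gives $\mathcal E(\widehat\beta)\le8Z$. This proves Theorem \ref{th:main}(i). The proposition also gives
\[
\widehat L(m^*)\le\widehat R(\beta^*)\le\widehat L(m)+Z,\qquad \widehat L(j)\ge\widehat L(m)+\Delta(P)/8-Z\quad\text{for }j<m^*.
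\]
If $\Delta(P)\ge16\lambda$, we thus have $\widehat m_\lambda=m^*$ on the event $\{Z<\lambda\}$. Markov's inequality proves Theorem \ref{th:order}(i). \qed

\begin{flushleft}\textbf{A family of paths for the lower bounds}\end{flushleft}

The lower bounds hide area in small oscillations, a device also used for Gaussian paths on a fixed mesh in \cite{huber}. Here the times are random, so the oscillations cannot be made to vanish at the sampled points. We rotate them at random instead.

Identify the first two coordinates with $\mathbb C$, and set the other coordinates of $\bar X$ to zero. Divide $[0,1]$ into $b$ blocks of equal length, where $b$ is bounded in terms of $m$, and put $\kappa=K_X/b$. Each block carries a sign $\varsigma\in\{-1,1\}$ and an integer $J\ge1$. In terms of the local time $u\in[0,1]$ of the block, the path has one of two forms.
\begin{itemize}
\item On a \emph{loop block}, it equals
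\[
\frac{\kappa}{2\pi J}\,\omega_j\big(e^{2\pi\mathrm i\varsigma Ju}-1\big)\qquad\text{on the cell }\ \frac{j-1}J\le u\le\frac jJ,\quad 1\le j\le J.
\]
The $\omega_j$ are uniform on the unit circle, and independent across cells and blocks.
\item On a \emph{ramp block}, it equals $\varsigma\kappa(u-1+1/J)_+$ if the block is the last one. Otherwise the block must be the first one, and the path equals $-\varsigma\kappa(1/J-u)_+$.
\end{itemize}
The resulting paths belong to $\mathcal X$. Each loop block consists of $J$ circles, and the second coordinate vanishes on the ramps. Hence
\begin{equation}\label{eq:features}
\cA(X)=\sum_{\text{loop blocks}}\frac{\varsigma\kappa^2}{4\pi J},\qquad S^{(1)}(X)=\sum_{\text{ramp blocks}}\frac{\varsigma\kappa}J .
\end{equation}

For one block, let $Q_r^\pm$ be the law of $r$ measurements taken at uniform times in that block, when $\varsigma=\pm1$. We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ and use the standard properties of this distance \cite[Section 2.4]{tsybakov}. In particular, $H^2\le2$, $H^2$ is subadditive over products, and $H^2$ is at most the $\chi^2$ divergence.

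\begin{lemma}\label{lem:blocks}
For a loop block, $Q_1^+=Q_1^-$ for every noise law. Under Gaussian noise, $H^2(Q_r^+,Q_r^-)\le Cr^2J^{-5}$ for a loop block, and $H^2(Q_r^+,Q_r^-)\le CrJ^{-3}$ for a ramp block.
\end{lemma}

\begin{proof}
We condition on the times, whose law does not depend on $\varsigma$. On a ramp block, the two means differ by at most $2\kappa/J$, and only at times in a subinterval of relative length $1/J$. The bound follows from the Hellinger distance between two Gaussian vectors.

On a loop block, the cells are independent. Suppose that cell $j$ contains $r_j$ times. If $r_j\le1$, its measurements have the same law for both signs, because $\omega_j$ is uniform and $|e^{\mathrm ix}-1|=|e^{-\mathrm ix}-1|$. This also proves the first claim.

Now let $r_j\ge2$, and divide the measurements by $\tau$. For either sign, they are the sum of a standard Gaussian vector and an independent symmetric vector $z$, with $\|z\|^2\le\delta_j=Cr_jJ^{-2}$. If $z'$ is an independent copy of $z$, the $\chi^2$ divergence from the standard Gaussian law equals
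\[
\esp e^{\langle z,z'\rangle}-1=\esp\cosh\langle z,z'\rangle-1.
\]
This is at most $\delta_j^2$ when $\delta_j\le1$. The squared Hellinger distance to the standard Gaussian law is therefore at most $2\delta_j^2$ in all cases. By the triangle inequality, the cell contributes at most $8\delta_j^2\le Cr_j(r_j-1)J^{-4}$. We conclude by summing over the cells, since $\esp\sum_jr_j(r_j-1)=r(r-1)/J$.
\end{proof}

Let $\sigma\in\{-1,1\}^b$ be the vector of signs, and let $\chi(\sigma)=\prod_i\sigma_i$. Given a probability vector $\pi$ and a function $f$ of $\sigma$ with $|f|\le K_Y/2$, we define a law of $(X,Y)$ as follows. Draw $\sigma$ from $\pi$. Then draw the path as above and, independently given $\sigma$, draw $Y\in\{-K_Y,K_Y\}$ with mean $f(\sigma)$. The path determines $\sigma$, so $\esp[Y|X]=f(\sigma)$. The joint mass function of $(\sigma,Y)$ is
\[
w(\sigma,y)=\tfrac12\pi(\sigma)\big(1+yf(\sigma)/K_Y^2\big).
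\]
Consider two such laws $P_1,P_2$, built on the same blocks from $(\pi_1,f_1)$ and $(\pi_2,f_2)$. Let $\mathbb O_1,\mathbb O_2$ be the corresponding laws of $O$.

\begin{lemma}\label{lem:parity}
Suppose that $\pi_1,\pi_2\ge c$, and that $w_1(\sigma,y)-w_2(\sigma,y)=\delta(y)\chi(\sigma)$ with $|\delta(y)|\le\delta$. Then
\[
H^2(\mathbb O_1,\mathbb O_2)\le C\delta^2\,\esp\prod_{i=1}^bH^2(Q^+_{i,r_i},Q^-_{i,r_i}),
\]
where $r_i$ is the number of sampling times in block $i$ and $Q^\pm_{i,r}$ refers to that block. Moreover, if $nH^2(\mathbb O_1,\mathbb O_2)\le1/4$, then every test between $P_1$ and $P_2$ has an error probability of at least $1/4$ under one of them, and every estimator $\widehat f$ has risk at least $c\sum_\sigma(f_1(\sigma)-f_2(\sigma))^2$ under one of them.
\end{lemma}

\begin{proof}
Condition on the block in which each time falls. Let $q_i^\pm$ be the densities of $Q^\pm_{i,r_i}$ with respect to their sum. The conditional densities $o_1,o_2$ of the observation satisfy
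\[
o_1-o_2=\delta(y)\prod_i(q_i^+-q_i^-),\qquad o_1+o_2\ge c\prod_i(q_i^++q_i^-).
\]
The first claim follows from the inequalities $H^2(q,q')\le\int(q-q')^2/(q+q')\le2H^2(q,q')$, valid for any two densities.

The rest is Le Cam's two-point method \cite[Chapter 2]{tsybakov}. If $nH^2\le1/4$, the total variation distance between the two samples is at most $1/2$, which gives the claim on tests. Both path laws dominate $c\mu$, where $\mu$ is the path law for uniform $\sigma$. The test that selects the function closer to $\widehat f$ in $L^2(\mu)$ then gives the claim on the risk.
\end{proof}

\begin{flushleft}\textbf{Proof of Theorem \ref{th:ident}}\end{flushleft}

(i) Let $|I|+|I'|\le p$. Compute $\widetilde S^I$ and $\widetilde S^{I'}$ from disjoint groups of $|I|$ and $|I'|$ measurements. By Lemma \ref{lem:ustat}, for $j\in\{0,1\}$,
\[
\esp\big[Y^j\widetilde S^I\widetilde S^{I'}\big]\longrightarrow\esp\big[Y^jS^I(X)S^{I'}(X)\big]\qquad\text{as }N\to\infty.
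\]
The limit is thus determined by the law of $O$. Regard $f_1=f_{P_1}$ and $f_2=f_{P_2}$ as linear forms of orders $m_1$ and $m_2$, defined on all of $\mathcal X$. Since $m_1\le m_2$ and $m_1+m_2\le p$, each of $Yf_1$, $Yf_2$, $f_1^2$ and $f_1f_2$ has the same mean under both laws. Therefore
\[
\esp_2(f_2-f_1)^2=\esp_2\big[(Y-f_1)(f_2-f_1)\big]=\esp_1\big[(Y-f_1)(f_2-f_1)\big]=0.
\]
So $f_2=f_1$ almost surely under $P_2$, and the minimality of $m_2$ gives $m_2=m_1$. Exchanging the two laws gives the equality under $P_1$.

(ii) Since measurements can be discarded, it suffices to treat $p=m_1+m_2-1$. Write $m_j=2k_j+l_j$ with $l_j\in\{0,1\}$. Take $k=k_1+k_2$ loop blocks and $l=l_1+l_2\le2$ ramp blocks, all with $J=1$. Let $\nu$ and $\nu'$ be the numbers of negative signs on the loop blocks and on the ramp blocks. By \eqref{eq:features}, $\nu$ is an affine function of $\cA(X)$, and $\nu'$ is an affine function of $S^{(1)}(X)$. The product
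\[
\prod_{i=1}^k\big(i-\tfrac12-\nu\big)\prod_{i=1}^l\big(i-\tfrac12-\nu'\big)
\]
never vanishes and has sign $(-1)^{\nu+\nu'}=\chi(\sigma)$. Factor it as $g_1g_2$, where $g_j$ contains $k_j$ factors of the first kind and $l_j$ of the second. By the shuffle identity, $g_j$ is a linear form on $S^{m_j}(X)$. Also, $\chi g_1/g_2>0$. With $\eta=\frac12\min_\sigma|g_1/g_2|$, define
\[
\pi_1=c_0\chi\,\frac{g_1+\eta g_2}{g_2},\qquad f_1=\varepsilon g_1,\qquad
\pi_2=c_0\chi\,\frac{g_1}{g_2},\qquad f_2=\varepsilon(g_1+\eta g_2).
\]
Both $\pi_j$ are positive. Their difference $c_0\eta\chi$ sums to zero, so a single constant $c_0$ normalizes both. For small $\varepsilon>0$, the two laws belong to $\cP_m$, and their orders are at most $m_1$ and $m_2$. They have equivalent path laws, and $f_2-f_1=\varepsilon\eta g_2$ never vanishes.

By construction, $\pi_1f_1=\pi_2f_2$, so $w_1-w_2=c_0\eta\chi/2$ and Lemma \ref{lem:parity} applies. By Lemma \ref{lem:blocks}, the product in that lemma vanishes unless each loop block contains two times and each ramp block contains one. This requires $2k+l=p+1$ times. Hence $\mathbb O_1=\mathbb O_2$.

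Finally, if either order were smaller than its bound, the two orders would sum to at most $p$. Part (i) would then force $f_1=f_2$ almost surely, a contradiction. \qed

\begin{flushleft}\textbf{Proof of Theorems \ref{th:main}(ii) and \ref{th:order}(ii)}\end{flushleft}

If $p<2m$, we apply Lemma \ref{lem:parity} to the pair just constructed with $m_1=m_2=m$. This gives $\mathfrak R_m(n,p)\ge c$.

Suppose now that the noise is Gaussian. We construct one pair of laws for each term of $\rho$. Below, $\varepsilon$ is a small constant, which ensures that the laws belong to $\cP_m$. The constant $C_0$ is chosen large enough that $nH^2(\mathbb O_1,\mathbb O_2)\le1/4$.

In the first three pairs, there is a single block, $\pi_1=\pi_2$ is uniform, and $f_1=0$. The function $f_2$ is a multiple of $\sigma$, so Lemma \ref{lem:parity} applies with $\delta\le C|f_2|$.

\smallskip\noindent\emph{(a) The term $n^{-1}$.} Take a ramp block with $J=1$, and $f_2=\varepsilon n^{-1/2}S^{(1)}(X)$. Then $H^2(\mathbb O_1,\mathbb O_2)\le C\varepsilon^2/n\le1/(4n)$, and $f_2^2\ge c/n$.

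\smallskip\noindent\emph{(b) The term $(np)^{-2/5}$.} Take a ramp block and $f_2=\varepsilon S^{(1)}(X)$. Lemmas \ref{lem:blocks} and \ref{lem:parity} give $H^2(\mathbb O_1,\mathbb O_2)\le CJ^{-2}\cdot pJ^{-3}$. With $J=\lceil C_0(np)^{1/5}\rceil$, we have $f_2^2\ge cJ^{-2}\ge c(np)^{-2/5}$.

\smallskip\noindent\emph{(c) The term $(np^2)^{-2/7}$.} Take a loop block and $f_2=\varepsilon\cA(X)$. Now $H^2(\mathbb O_1,\mathbb O_2)\le CJ^{-2}\cdot p^2J^{-5}$. With $J=\lceil C_0(np^2)^{1/7}\rceil$, we have $f_2^2\ge cJ^{-2}\ge c(np^2)^{-2/7}$.

\smallskip\noindent\emph{(d) The term $(np^4)^{-1/5}$.} Take two loop blocks with $J$ cells each, so that $\cA(X)=\kappa^2(\sigma_1+\sigma_2)/(4\pi J)$. For Theorem \ref{th:main}, let $b=2$ and $D=1$. For Theorem \ref{th:order}, let $b=3$, add a final ramp block whose integer parameter is $1$, and let $D=\sigma_3=S^{(1)}(X)/\kappa$. In both cases $\chi=D\sigma_1\sigma_2$. Define
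\[
\pi_1=2^{-b}(1+\chi/2),\qquad f_1=\varepsilon\cA,\qquad \pi_2=2^{-b},\qquad f_2=\varepsilon\cA\,(1+D/2).
\]
By the shuffle identity, $f_2$ is a linear form of order at most $b$, with coefficients bounded by $C\varepsilon$. Since $\cA\sigma_1\sigma_2=\cA$, we have $\pi_1f_1=\pi_2f_2$, and so $w_1-w_2=2^{-b-2}\chi$. Lemmas \ref{lem:blocks} and \ref{lem:parity} give
\[
H^2(\mathbb O_1,\mathbb O_2)\le C\,\esp\big[r_1^2J^{-5}\cdot r_2^2J^{-5}\big]\le Cp^4J^{-10}.
\]
With $J=\lceil C_0(np^4)^{1/10}\rceil$, we have $\sum_\sigma(f_1-f_2)^2\ge cJ^{-2}\ge c(np^4)^{-1/5}$.

\smallskip
Applying Lemma \ref{lem:parity} to the pair associated with the largest term of $\rho$ proves Theorem \ref{th:main}(ii). For Theorem \ref{th:order}(ii), it remains to check that the two laws of each pair have different orders and large enough gaps.

In (a), (b) and (c), the law $P_1$ has order $0$. The law $P_2$ has order $1$, $1$ and $2$ respectively, and $\Delta(P_2)=\esp f_2^2$. Indeed, $f_2$ is centered and all signature coefficients of lower order are deterministic.

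In (d), with $b=3$, the coefficients of order at most one are functions of $D$. Reversing both $\sigma_1$ and $\sigma_2$ preserves $\pi_1$, so $\esp_1[\cA|D]=0$. Thus $P_1$ has order $2$, and $\Delta(P_1)=\varepsilon^2\esp_1\cA^2\ge cJ^{-2}$.

Finally, the loop blocks have a deterministic increment. By Chen's identity, each coefficient of order at most two is therefore the sum of a function of the loop blocks and a function of $D$. Under $P_2$, the sign $D$ is independent of the loop blocks, and both $D$ and $\cA$ are centered. So $\cA D$ is orthogonal to all these coefficients. Hence $P_2$ has order $3$, and $\Delta(P_2)\ge\varepsilon^2\esp_2\cA^2/4\ge cJ^{-2}$. The testing bound of Lemma \ref{lem:parity} completes the proof. \qed

\end{document}
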